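# Nearly matching upper and lower bounds for the MN-SHSS method with banded shift matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The MN-SHSS method of Guo and Wu solves the generalized absolute value equation $Ax-B|x|=b$ by repeated solves with one symmetric matrix, built from $A$ and a free shift matrix $\Omega$. We determine, up to logarithmic factors, how far a banded shift can reduce the worst-case number of solves when $x^TAx\ge\|x\|_2^2$, $\|A\|_2\le\chi$ and $\|B\|_2\le1/2$. With the parameters allowed by the known convergence theorem, halving the error can take order $\chi$ solves. For $3\le r\le\chi$, we construct a shift of degree at most $r$ in $A$ and $A^T$ that needs $\sqrt{\chi/r}$ solves per digit, up to logarithmic factors. For a convection-diffusion matrix, no shift of block bandwidth $r$ improves this order by more than logarithmic factors. The lower bound assumes that the inner loop lasts at least as long as its own decay time, that the convergence estimate holds for all longer inner loops, and that transient growth is polynomial in $\chi$. It follows from a general bound for symmetric banded preconditioners with polynomial acceleration, in which convergence is measured on pseudospectra.

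**Keywords:** generalized absolute value equation; modified Newton-type method; single-step HSS method; banded preconditioner; lower bound

**Mathematics Subject Classification:** 65H10, 65F08, 65F10

## 1. Introduction

We consider the generalized absolute value equation (GAVE)
$$Ax-B|x|=b,\tag{1.1}$$
where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and the absolute value is taken componentwise. The equation goes back to Rohn [1] and is closely tied to the linear complementarity problem [2].

The generalized Newton method [3] needs a new matrix at every step. The Picard method [4] avoids this, and so does the modified Newton-type (MN) method of Wang et al. [5]:
$$(A+\Omega)x^{(k+1)}=\Omega x^{(k)}+B|x^{(k)}|+b.\tag{1.2}$$
Salkuyeh [6] solved the Picard systems inexactly by the Hermitian and skew-Hermitian splitting (HSS) iteration [7]. Miao et al. [8] used the single-step variant (SHSS) of [9] instead. Guo and Wu [10] applied both inner iterations to (1.2); see [11] for a general inexact framework. Their MN-SHSS method needs just one Cholesky factorization. Its convergence theorem admits a matrix $\Omega$, although the experiments in [10] use multiples of $I$. We ask how much can be gained from a better $\Omega$ that keeps the factorized matrix banded.

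We study equations in which the symmetric part of $A$ dominates $B$. After scaling, this means
$$x^TAx\ge\|x\|_2^2\ \ (x\in\mathbb R^n),\qquad \|A\|_2\le\chi,\qquad\|B\|_2\le\eta<1,\tag{1.3}$$
with $\chi\ge2$. Then $\|A^{-1}B\|_2<1$, so (1.1) has a unique solution $x^*$.

For linear systems, let $H$ and $S$ be the symmetric and skew-symmetric parts of $A$. The method of Concus and Golub [12] and Widlund [13] solves only with $H$ and takes $O(1+\tau)$ steps per digit, where $\tau=\rho(H^{-1}S)$ can be of order $\chi$. The recent analyses [14, 15] also use $H$ or a preconditioner for it. HSS and the accelerated method of Chen and Wei [16] reach order $\sqrt\chi$, but use shifted skew-symmetric solves to do so. Manteuffel and Otto [17] optimized a shifted Laplacian preconditioner for convection-diffusion problems. The locality argument discussed in [18] and the matrix-vector lower bounds of [19] do not cover banded solves, since one such solve can move information across the whole grid. We know of no earlier lower bound covering all banded shifts in MN-SHSS.

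We prove the following.

- Under (1.3), an explicit cubic shift makes MN-SHSS converge globally with $O(\sqrt\chi\ln\chi)$ solves per digit. A shift of degree $r$, $3\le r\le\chi$, needs $O(\sqrt{\chi/r}\,\ln^{7/2}\chi)$. The constants depend only on $\eta$. With the parameters of [10], halving the error can take order $\chi$ solves.
- Consider convergence guarantees of the form given in [10], made precise in Definition 2.1, with transient growth polynomial in $\chi$. On a convection-diffusion matrix of the kind tested in [10], every shift of block bandwidth $r$ has cost at least $c\sqrt{\chi/r}/\ln^{5/2}\chi$. The same holds on an example with $H=I$.

The lower bound comes from a conflict between two kinds of decay. For convection, $A^{-1}$ reaches far downstream but not upstream, whereas the inverse of a symmetric matrix reaches equally far in both directions. We show that fast convergence limits how much the reach can change between a matrix and its preconditioner. Applying this once upstream and once downstream gives the square root.

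Exponential weights for proving decay are due to Combes and Thomas [20]; see also [21]. The use of Green's functions and pseudospectra for matrix iterations is surveyed in [22]. Our upper bounds borrow the proximal point estimate [23] and the idea of absolute value preconditioning [24]. We count solves and not the cost of factorization, and we do not optimize constants.

Section 2 constructs the shifts and proves their convergence. Section 3 proves the lower bounds. Section 4 applies them to two examples, and Section 5 concludes.

## 2. The MN-SHSS method with polynomial shifts

We write $\|\cdot\|$ for the 2-norm, $z^H$ for the conjugate transpose, and $\succeq$ for the positive semi-definite order. For a real matrix $X$, let $H(X)=\frac12(X+X^T)$ and $S(X)=\frac12(X-X^T)$. Choose $\alpha>0$ and $\Omega\in\mathbb R^{n\times n}$ with $H(A+\Omega)$ positive definite, and put
$$C=A+\Omega,\qquad M=\alpha I+H(C),\qquad K=M^{-1}(\alpha I-S(C))=I-M^{-1}C .$$

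**Algorithm** (The MN-SHSS iteration method [10]):

For $k=0,1,\dots$, set $x^{(k,0)}=x^{(k)}$, solve
$$Mx^{(k,j+1)}=(\alpha I-S(C))x^{(k,j)}+\Omega x^{(k)}+B|x^{(k)}|+b,\qquad j=0,\dots,l_k-1,$$
and set $x^{(k+1)}=x^{(k,l_k)}$.

With $F(x)=Ax-B|x|-b$, one outer step is
$$x^{(k+1)}=\Psi_{l_k}(x^{(k)}),\qquad \Psi_j(x)=x-(I-K^j)C^{-1}F(x).\tag{2.1}$$
Theorem 3.1 of [10] makes $K$ a contraction and proves convergence for all sufficiently long inner loops. The next definition attaches a cost to any guarantee of this form.

**Definition 2.1.** Let $N,\Gamma\ge1$ and let $l$ be a positive integer. The pair $(\Omega,\alpha)$ has *type* $(N,l,\Gamma)$ if

(a) $\|K^j\|\le\Gamma e^{-j/l}$ for all $j\ge0$;

(b) $\|x^{(k)}-x^*\|\le\Gamma e^{-k/N}\|x^{(0)}-x^*\|$ for all $k$, $b$, $x^{(0)}$ and all sequences $l_k\ge l$.

Its *cost* is $Nl$.

Thus $l\lceil N\ln(\Gamma/\varepsilon)\rceil$ solves with $M$ reduce the error by a factor $\varepsilon$.

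**Lemma 2.1.** *Assume (1.3). Let $\nu\ge1$, $\omega=2\nu/(1-\eta)$ and $\Omega=\omega I+AW$. Suppose that*
$$\|(I+W)d\|^2\le\nu\,(\|d\|^2+2d^TWd),\qquad d\in\mathbb R^n,\tag{2.2}$$
$$H(C)\succeq I,\qquad |z^HS(C)z|\le\tfrac14z^HH(C)z,\qquad z\in\mathbb C^n.\tag{2.3}$$
*Then $(\Omega,\frac14)$ has type $(N,l,\Gamma)$ with*
$$N=\frac{16\nu}{(1-\eta)^2},\qquad\Gamma=\sqrt{\|C\|+1},\qquad l=\lceil\log_2(2N\Gamma)\rceil .$$

*Proof.* By (2.3), $\|M^{1/2}KM^{-1/2}\|\le\frac15+\frac14<\frac12$. Since $I\preceq M\preceq\Gamma^2I$, we get $\|K^j\|\le\Gamma2^{-j}$. As $l\ge2$, this gives (a).

For a given $x$, put $v=x-x^*$, $w=B(|x|-|x^*|)$ and $d=-C^{-1}F(x)$. Then $\|w\|\le\eta\|v\|$, and the exact MN step has error $v+d$. Let
$$u=(I+W)d,\qquad y=A^{-1}(\omega d-w).$$
The equation $Cd=w-Av$ gives $v=-u-y$ and $v+d=-Wd-y$. Using (2.2) and $d=(Ay+w)/\omega$, we obtain
$$\|v\|^2-\|v+d\|^2=\|d\|^2+2d^TWd+2d^Ty\ \ge\ \frac{\|u\|^2}{\nu}+\frac{\|y\|^2-\|w\|^2}{\omega}.$$
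By the Cauchy–Schwarz inequality, the right-hand side is at least
$$\Big(\frac1{\nu+\omega}-\frac{\eta^2}{\omega}\Big)\|v\|^2\ge\frac{1-\eta}{2\omega}\|v\|^2=\frac4N\|v\|^2 .$$
Hence $\|v+d\|\le(1-2/N)\|v\|$ and $\|d\|\le2\|v\|$. For $j\ge l$,
$$\|\Psi_j(x)-x^*\|=\|v+d-K^jd\|\le(1-2/N+2\Gamma2^{-l})\|v\|\le(1-1/N)\|v\| .$$
This proves (b). ∎

Below, $c_\eta$ denotes a constant depending only on $\eta$.

**Theorem 2.1.** *Assume (1.3), and let*
$$\Omega=\frac{14\sqrt\chi}{1-\eta}\,I+\frac1{\sqrt\chi}\,A\Big(I+\frac{A}{8\chi}\Big)A^T .$$
*Then $(\Omega,\frac14)$ has type $(N,l,\Gamma)$ with $N=112\sqrt\chi/(1-\eta)^2$, $l\le c_\eta\ln\chi$ and $\Gamma\le c_\eta\chi$.*

*Proof.* Put $\beta=\chi^{-1/2}$, $\nu=7\sqrt\chi$, $\omega=2\nu/(1-\eta)$ and $W=\beta(I+A/(8\chi))A^T$. Then
$$d^TWd\ge\frac{\beta}{8\chi}\|A^Td\|^2,\qquad\|Wd\|\le\frac{9\beta}8\|A^Td\| .$$
So $\|Wd\|^2\le11\sqrt\chi\,d^TWd$, which implies (2.2). Moreover,
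$$z^HH(C)z\ge\omega\|z\|^2+\beta\|A^Tz\|^2,$$
$$|z^HS(C)z|\le\|z\|\|A^Tz\|+\frac\beta8\|A^Tz\|^2\le\frac2\beta\|z\|^2+\frac\beta4\|A^Tz\|^2 .$$
Since $\omega\beta\ge8$, (2.3) holds. Lemma 2.1 applies, with $\|C\|\le c_\eta\chi^{3/2}$. ∎

For higher degrees we need to control $S(A)$ by $\Lambda=(AA^T)^{1/2}$. Put $L=\lfloor\log_2\chi\rfloor+1$.

**Lemma 2.2.** *Under (1.3), $|z^HS(A)z|\le4L\,z^H\Lambda z$ for all $z\in\mathbb C^n$.*

*Proof.* The spectrum of $\Lambda$ lies in $[1,\chi]$. Write $z=\sum_{j=0}^{L-1}z_j$, where $z_j$ belongs to the spectral subspace of $\Lambda$ for $[2^j,2^{j+1})$, and put $a_j=2^{j/2}\|z_j\|$. For $i\le j$,
$$|z_i^HAz_j|\le\|A^Tz_i\|\|z_j\|\le2a_ia_j .$$
In particular $z_j^HH(A)z_j\le2a_j^2$. Since $H(A)\succeq0$, it follows that $|z_i^HH(A)z_j|\le2a_ia_j$. Thus $|z_i^HS(A)z_j|\le4a_ia_j$ for $i\le j$, and by skew-symmetry for all $i,j$. Summing gives
$$|z^HS(A)z|\le4\Big(\sum_j a_j\Big)^2\le4L\sum_j a_j^2\le4L\,z^H\Lambda z .$$
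∎

**Theorem 2.2.** *Assume (1.3), and let $r$ be an integer with $3\le r\le\chi$. There is a real polynomial $\Omega$ of degree at most $r$ in $A$ and $A^T$, with coefficients depending only on $\chi,\eta,r$, such that $(\Omega,\frac14)$ has type $(N,l,\Gamma)$ with*
$$Nl\le c_\eta\sqrt{\chi/r}\,\ln^{7/2}\chi,\qquad\Gamma\le c_\eta\chi .$$

*Proof.* If $r<200L$, use Theorem 2.1. Otherwise put
$$\delta=\frac{200L\chi}r\in[1,\chi],\qquad\beta=160L\sqrt\delta,\qquad\nu=4\beta L,\qquad\omega=\frac{2\nu}{1-\eta}.$$
Let $t$ run over the numbers $2^j\delta\le\chi$ with $j\ge0$. There are at most $L$ of them. Define
$$W_t=\big(t^{-1}A+\tfrac14I+tA^{-T}\big)^{-1},\qquad\Omega_t=AW_t,\qquad\Sigma=\sum_t\Omega_t .$$

*Step 1: estimates for $W_t$ and $\Sigma$.* Since $H(W_t^{-1})\succeq\frac14I$,
$$\|W_td\|^2\le4\,d^TW_td .\tag{2.4}$$
Next, $\Omega_t^{-1}=G_t+\frac14A^{-1}$ with $G_t=t^{-1}I+t\Lambda^{-2}$. From $\|A^{-1}y\|=\|\Lambda^{-1}y\|$ we get
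$$|y^HA^{-1}y|\le\tfrac12y^HG_ty,\qquad\|G_t^{-1/2}A^{-1}G_t^{-1/2}\|\le1 .$$
For $y=\Omega_tz$, the number $z^H\Omega_tz$ is the complex conjugate of $y^H\Omega_t^{-1}y$, and $\|G_t^{-1/2}z\|\le\frac54\|G_t^{1/2}y\|$. As $H(A^{-1})\succeq0$, it follows that
$$z^HH(\Omega_t)z\ge y^HG_ty\ge\tfrac12z^HG_t^{-1}z,\qquad|z^HS(\Omega_t)z|\le\tfrac18y^HG_ty .$$
For $s\in[1,\chi]$, take the term with $t=\delta$ if $s\le\delta$, and the term with $t\le s<2t$ otherwise. This shows
$$\sum_t\frac{ts^2}{s^2+t^2}\ge\frac25\min\Big\{s,\frac{s^2}\delta\Big\}\ge\frac25\Big(\frac s{\sqrt\delta}-1\Big).$$
Writing $q=z^HH(\Sigma)z\ge0$, we conclude that
$$|z^HS(\Sigma)z|\le q/8,\qquad z^H\Lambda z\le\sqrt\delta\,(5q+\|z\|^2).\tag{2.5}$$

*Step 2: polynomial approximation.* Let
$$J_t=\begin{pmatrix}tI+\frac14A^T&A^T\\-A&tI\end{pmatrix}.$$
A Schur complement calculation gives $\Omega_t=A(J_t^{-1})_{11}A^T$. Also $H(J_t)\succeq\delta I$ and $\|J_t\|\le3\chi$.

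Cut off the integral $J_t^{-1}=\int_0^\infty e^{-sJ_t}ds$ at $s_0=8L/\delta$. The error is at most $e^{-8L}$. Then replace the exponential by its Taylor polynomial of degree $k-1$, where $k=\lceil184L\chi/\delta\rceil$. Since $\|e^{-sJ_t}\|\le1$, the remainder on $[0,s_0]$ is at most $(3\chi s_0)^k/k!\le e^{-k}$. The total error is therefore at most $2e^{-8L}$.

Consequently there is a polynomial in $A$ and $A^T$, of degree at most $k+1\le r$, of the form
$$\Omega=\omega I+\beta\Sigma+\Delta,\qquad\|\Delta\|\le2\beta L\chi^2e^{-8L}\le\tfrac14 .$$

*Step 3: the hypotheses of Lemma 2.1.* We have $\Omega=\omega I+AW$, where $W=W_0+A^{-1}\Delta$ and $W_0=\beta\sum_tW_t$. By (2.4), $\|W_0d\|^2\le\nu\,d^TW_0d$. Hence
$$\|(I+W)d\|^2\le\tfrac{25}8\|d\|^2+2\nu\,d^TW_0d\le\nu\big(\tfrac12\|d\|^2+2d^TW_0d\big)\le\nu(\|d\|^2+2d^TWd),$$
which is (2.2). By Lemma 2.2 and (2.5),
$$|z^HS(C)z|\le\frac\beta4q+\Big(\frac\beta{40}+\frac14\Big)\|z\|^2,\qquad z^HH(C)z\ge\beta q+\omega\|z\|^2 .$$
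Since $\omega\ge\beta\ge320$, (2.3) follows.

Finally, (2.4) gives $\|\Omega_t\|\le4\chi$, so $\|C\|\le c_\eta L^2\chi^{3/2}$. Lemma 2.1 yields $N\le c_\eta L^2\sqrt\delta$, $l\le c_\eta L$ and $\Gamma\le c_\eta\chi$. ∎

## 3. Lower bounds for the MN-SHSS method

We first show that the improvement in Section 2 is not available within the hypotheses of [10, Theorem 3.1]. With $\lambda=\lambda_{\min}(H(C))>0$, these hypotheses include
$$\|C^{-1}\|(\|B\|+\|\Omega\|)<1,\qquad\alpha>\max\Big\{0,\frac{\|S(C)\|^2-\lambda^2}{2\lambda}\Big\},\tag{3.1}$$
$$\|K^j\|<\frac{1-\|C^{-1}\|(\|B\|+\|\Omega\|)}{\|C^{-1}\|(\|A\|+\|B\|)}\quad\text{for all }j\ge l.\tag{3.2}$$

**Theorem 3.1.** *Assume (3.1) and (3.2), and let $l_k\ge l$ for all $k$. For every $b$ there is an $x^{(0)}\ne x^*$ for which halving the error takes at least $\|S(A)\|/(12\sigma_{\min}(A))$ solves with $M$.*

*Proof.* Put $\mu=\alpha+\lambda$. By (3.1), $\alpha^2+\|S(C)\|^2<\mu^2$. Hence $\|K\|<1$ and
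$$\|(I-K^j)C^{-1}\|=\Big\|\sum_{i<j}K^iM^{-1}\Big\|\le j/\mu .$$
Also $\|\Omega\|<\sigma_{\min}(C)\le\lambda+\|S(C)\|<2\mu$, so $\|S(A)\|<3\mu$. Further, $\|B\|<\sigma_{\min}(C)-\|\Omega\|\le\sigma_{\min}(A)$.

By (3.2), each $\Psi_j$ with $j\ge l$ has Lipschitz constant less than one. Let $v=x^{(0)}-x^*$ be a right singular vector for $\sigma_{\min}(A)$, so that $\|F(x^{(0)})\|\le2\sigma_{\min}(A)\|v\|$. By induction on $k$,
$$\|x^{(k)}-x^{(0)}\|\le\sum_{i<k}\|\Psi_{l_i}(x^{(0)})-x^{(0)}\|\le\frac{2\sigma_{\min}(A)\|v\|}{\mu}\sum_{i<k}l_i .$$
The error can be halved only if the left-hand side is at least $\|v\|/2$. ∎

The right-hand side of (3.2) is at most $\sigma_{\min}(A)/\|A\|$. So when $A$ has condition number at least $e$, the parameters of [10] have type $(N,l,e)$ for some $N$. We now turn to all parameters covered by Definition 2.1.

Give each index $i$ an integer *level* $\phi_i$. A matrix $X$ has *range* $r$ if $X_{ij}=0$ whenever $|\phi_i-\phi_j|>r$. This is block bandwidth $r$, with blocks of any size. If $A$ has range 1, the shift of Theorem 2.2 has range $r$.

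With $\Phi=\operatorname{diag}(\phi_i)$ and $g\in\mathbb R$, define the submultiplicative norm
$$\|X\|_g=\|e^{g\Phi}Xe^{-g\Phi}\| .$$
It has the following properties.

(W1) $\|X^T\|_g=\|X\|_{-g}$ and $|X_{ij}|\le e^{-g(\phi_i-\phi_j)}\|X\|_g$.

(W2) If $X(\zeta)$ is holomorphic and $u(\zeta)$ is real and harmonic, then $\ln\|X(\zeta)\|_{u(\zeta)}$ is subharmonic. Indeed, locally $u=\operatorname{Re}f$ with $f$ holomorphic, and this norm equals the 2-norm of the holomorphic matrix $e^{f\Phi}Xe^{-f\Phi}$. In particular, $\ln\|X\|_g$ is convex in $g$.

(W3) If $X_{ij}=0$ whenever $\phi_i-\phi_j<-r$, then $\|X\|_{-g}\le e^{gr}\|X\|$ for $g\ge0$. This is the maximum principle for the matrix polynomial $\zeta^r\zeta^\Phi X\zeta^{-\Phi}$ on the unit disc. Hence $\|X\|_g\le e\|X\|$ if $X$ has range $r$ and $|g|\le1/r$.

**Definition 3.1.** Let $N\ge1$ and $Q\ge20$. A matrix $P$ is an *$(N,Q)$-preconditioner* for $R$ if $\|P^{\pm1}\|,\|R^{\pm1}\|\le Q$ and some polynomial $p$ of degree $k\ge1$ satisfies $p(0)=1$ and
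$$|p(z)|\le e^{-k/N}\quad\text{whenever}\quad\sigma_{\min}(zI-P^{-1}R)\le1/Q .$$

In other words, the iteration with residual polynomial $p$ has asymptotic convergence factor at most $e^{-1/N}$ per solve, even after any complex perturbation of $P^{-1}R$ of norm at most $1/Q$. The key lemma says that decay passes between $P^{-1}$ and $R^{-1}$ in either direction.

**Lemma 3.1.** *Let $P$ be an $(N,Q)$-preconditioner for $R$, let both have range $r\ge1$, and let $|g|\le1/r$. If one of $P^{-1},R^{-1}$ has $\|\cdot\|_g$-norm at most $Q^5$, then the other has $\|\cdot\|_{g'}$-norm at most $Q^5$, where*
$$g'=\frac{g}{24N\ln Q}.$$

*Proof.* We use standard facts about Green's functions [25]: they are symmetric, conformally invariant and increasing in the domain, and they tend to zero at regular boundary points.

Let $X=P^{-1}R$ and $\mathcal D=\{z:|p(z)|>e^{-k/N}\}\cup\{\infty\}$. This set contains $0$ and is connected, by the maximum principle. Its Green's function with pole at $\infty$ is $k^{-1}\ln|p|+1/N$. This function vanishes on the boundary, so $\mathcal D$ is regular, and its value at $0$ is $1/N$.

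Fix an eigenvalue $z_0$ of $X$. The disc $|z-z_0|\le1/Q$ misses $\mathcal D$, so $1/Q<|z_0|\le Q^2$. The map $\zeta=1/(Q(z-z_0))$ takes $\mathcal D$ onto a domain $\mathcal D'$ in the unit disc. It sends $\infty$ to $0$, and $0$ to $\zeta_0=-1/(Qz_0)$, where $|\zeta_0|\ge Q^{-3}$. Consider
$$Y(\zeta)=P+\zeta Q(z_0P-R)=\frac{zP-R}{z-z_0}.$$
Then $Y(0)=P$ and $Y(\zeta_0)=R/z_0$. Since $Y(\zeta)^{-1}=[I+(X-z_0I)(zI-X)^{-1}]P^{-1}$, we have
$$\|Y(\zeta)^{-1}\|\le3Q^4,\qquad\zeta\in\mathcal D'.\tag{3.3}$$

Write $\{0,\zeta_0\}=\{\zeta_1,\zeta_2\}$, where $\zeta_1$ corresponds to the inverse whose weighted norm is assumed bounded. Then $\|Y(\zeta_1)^{-1}\|_g\le Q^7$. By (W3), $\|Q(z_0P-R)\|_g\le3Q^4$. A Neumann series gives
$$\|Y(\zeta)^{-1}\|_g\le2Q^7\quad\text{for }|\zeta-\zeta_1|\le\varepsilon:=2Q^{-12}.\tag{3.4}$$

Let $G$ be the Green's function of $\mathcal D'$ with pole $\zeta_1$. Then $G(\zeta_2)=1/N$ and $G(\zeta)\le\ln(2/|\zeta-\zeta_1|)$. On the bounded open set $U=\{\zeta\in\mathcal D':|\zeta-\zeta_1|>\varepsilon\}$, which contains $\zeta_2$, put
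$$u(\zeta)=\frac{g\,G(\zeta)}{12\ln Q},\qquad f(\zeta)=\ln\|Y(\zeta)^{-1}\|_{u(\zeta)} .$$
By (W2), $f$ is subharmonic. At $\partial\mathcal D'$ we have $u\to0$, so $\limsup f\le\ln(3Q^4)$ by (3.3). At the other boundary points of $U$, the value $u$ lies between $0$ and $g$. There (3.3), (3.4) and convexity give $f\le\ln(2Q^7)$. The maximum principle yields $f(\zeta_2)\le\ln(2Q^7)$.

Since $u(\zeta_2)=2g'$ and $|z_0|>1/Q$, the other inverse has $\|\cdot\|_{2g'}$-norm at most $2Q^8\le Q^9$. Its 2-norm is at most $Q$. By convexity, its $\|\cdot\|_{g'}$-norm is at most $Q^5$. ∎

The next theorem covers any number of nested iterations whose innermost solve is symmetric. No definiteness is assumed.

**Theorem 3.2.** *Let $P_0,\dots,P_s$ be real matrices of range $r\ge1$, with $s\ge1$ and $P_s=P_s^T$. Suppose that $P_k$ is an $(N_k,Q)$-preconditioner for $P_{k-1}$ for $k=1,\dots,s$. Suppose also that $(P_0^{-1})_{ij}=0$ whenever $\phi_i-\phi_j<-r$, and that $|(P_0^{-1})_{ij}|\ge Q^{-2}$ for some pair with $\phi_i-\phi_j=D>0$. Then*
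$$N_1\cdots N_s\ge\frac{\sqrt{D/r}}{(24\ln Q)^s\sqrt{7\ln Q}} .$$

*Proof.* Put $\theta=\prod_k(24N_k\ln Q)^{-1}$. By (W3), $\|P_0^{-1}\|_{-1/r}\le eQ\le Q^5$. Applying Lemma 3.1 from $P_0$ to $P_s$ gives $\|P_s^{-1}\|_{-\theta/r}\le Q^5$.

Since $P_s$ is symmetric, (W1) gives $\|P_s^{-1}\|_{\theta/r}\le Q^5$. Applying the lemma from $P_s$ back to $P_0$ gives $\|P_0^{-1}\|_{\theta^2/r}\le Q^5$. By (W1), $Q^{-2}\le e^{-\theta^2D/r}Q^5$. Thus $\theta^2D/r\le7\ln Q$, which is the claim. ∎

**Theorem 3.3.** *Assume (1.3) with $\eta=\frac12$. Let $A,B,\Omega$ have range $r\ge1$, and put $R=A-B$. Suppose that $(R^{-1})_{ij}=0$ whenever $\phi_i-\phi_j<-r$, and that $|(R^{-1})_{ij}|\ge\chi^{-2}$ for some pair with $\phi_i-\phi_j=D>0$. If $(\Omega,\alpha)$ has type $(N,l,\Gamma)$, then*
$$Nl\ge\frac{\sqrt{D/r}}{6100\,\ln^{5/2}Q},\qquad Q=20\chi Nl\Gamma^2 .$$

*Proof.* Choose $b$ so that $x^*=(1,\dots,1)^T$. If $\|x^{(0)}-x^*\|<1/\Gamma$, then (b) keeps all outer iterates positive, so $F(x^{(k)})=R(x^{(k)}-x^*)$. Taking $l_k\equiv j\ge l$ in (2.1) gives
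$$\big\|\big(I-(I-K^j)C^{-1}R\big)^k\big\|\le\Gamma e^{-k/N}.$$
Let $j\to\infty$ and use (a). Then $T=I-C^{-1}R$ satisfies $\|T^k\|\le\Gamma e^{-k/N}$.

We have $\|R\|\le2\chi$ and $\|R^{-1}\|\le2$. From $C=R(I-T)^{-1}$ and $M=C(I-K)^{-1}$ we obtain
$$\|C\|\le4\chi N\Gamma,\qquad\|C^{-1}\|\le4\Gamma,\qquad\|M\|\le8\chi Nl\Gamma^2,\qquad\|M^{-1}\|\le8\Gamma^2 .$$
All of these are at most $Q$.

Put $\varrho=e^{-1/(2N)}$. For $|1-z|>\varrho$, the Neumann series in $T$ gives
$$\|(zI-C^{-1}R)^{-1}\|<\frac{\Gamma}{\varrho(1-\varrho)}\le5N\Gamma\le Q .$$
So, with $p(z)=1-z$, the matrix $C$ is a $(2N,Q)$-preconditioner for $R$. In the same way, (a) shows that $M$ is a $(2l,Q)$-preconditioner for $C$. Apply Theorem 3.2 to $R,C,M$, and note that $4\cdot24^2\sqrt7<6100$. ∎

## 4. Examples

Let $m\ge2$, and let $Z$ be the $m\times m$ matrix with ones on the first subdiagonal and zeros elsewhere.

**Example 1.** Take the convection-diffusion matrix of [10, Example 2] with mesh Reynolds number 1 and reaction parameter $2/m$, and multiply it by $m/2$. This gives
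$$A=(2m+1)I-m(Z\otimes I+I\otimes Z).$$
Let $B=\frac12I$. Then (1.3) holds with $\eta=\frac12$ and any $\chi\ge4m+1$. Give the grid point $(i,j)$ level $i$. The matrix $A$ has range 1, and every matrix of half-bandwidth at most $rm$ has range $r$.

The inverse of $R=A-B$ is lower triangular. By the Neumann series, its entry in row $(m,m)$ and column $(1,1)$ is
$$\binom{2m-2}{m-1}\frac{m^{2m-2}}{(2m+\frac12)^{2m-1}}\ge\frac{(1+\frac1{4m})^{-(2m-2)}}{(2m-1)(2m+\frac12)}\ge\frac{e^{-1/2}}{4m^2}\ge\chi^{-2}.$$
Hence Theorem 3.3 applies with $D=m-1$.

To compare with [10], let $u$ be a unit eigenvector for the smallest eigenvalue of $2I-Z-Z^T$. Then $\|(I-Z)u\|\le\pi/m$, so $\sigma_{\min}(A)\le\|A(u\otimes u)\|\le1+2\pi<8$. Also $\|S(A)\|\ge m/2$. By Theorem 3.1, every choice satisfying (3.1) and (3.2), with $l_k\ge l$, needs at least $m/192$ solves to halve some initial error. The cubic shift of Theorem 2.1 needs $O(\sqrt m\ln m)$.

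Theorem 3.2 with $s=1$ also gives a statement independent of MN-SHSS. For $Q$ polynomial in $m$ with $Q\ge4m+1$, every symmetric $(N,Q)$-preconditioner of range $r$ for $R$ has $N\ge c\sqrt{m/r}/\ln^{3/2}m$.

We can now state the worst-case result. Let $\mathcal C(\chi,r)$ be the supremum of the best attainable cost over all dimensions, all level functions, and all $A,B$ of range 1 satisfying (1.3) with $\eta=\frac12$. Here the best attainable cost is the infimum of $Nl$ over all $\alpha>0$ and all $\Omega$ of range $r$ such that $(\Omega,\alpha)$ has type $(N,l,\Gamma)$ with $\Gamma\le\chi^2$.

**Corollary 4.1.** *There are absolute constants $c_1,c_2,\chi_0>0$ such that, for $\chi\ge\chi_0$ and all integers $3\le r\le\chi$,*
$$c_1\frac{\sqrt{\chi/r}}{\ln^{5/2}\chi}\le\mathcal C(\chi,r)\le c_2\sqrt{\chi/r}\,\ln^{7/2}\chi .$$

*Proof.* The upper bound is Theorem 2.2. For the lower bound, use Example 1 with $m=\lfloor(\chi-1)/4\rfloor$. If $Nl>\chi$, there is nothing to prove. Otherwise $Q\le20\chi^6$ in Theorem 3.3. ∎

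Replacing $\chi^2$ by any larger fixed power of $\chi$ changes only the constants.

**Example 2.** The obstruction persists when $H(A)=I$. Let $E\in\mathbb R^{(m+1)\times m}$ have entries $E_{ii}=-E_{i+1,i}=\sqrt{m/2}$ and zeros elsewhere. Put
$$S=\frac12\begin{pmatrix}\frac m2(Z^T-Z)&-E^T\\E&0\end{pmatrix},\qquad A=I+S,\qquad B=\tfrac12I .$$
Then $m/4\le\|S\|\le m$, and (1.3) holds with $\eta=\frac12$ and $\chi=m+1$. Give the $i$th index of each block level $i$, so that $A$ has range 1.

Since $E^TE=\frac m2(2I-Z-Z^T)$, eliminating the second block of $2R=I+2S$ leaves the Schur complement $V=(m+1)I-mZ$. Therefore
$$R^{-1}=2\begin{pmatrix}V^{-1}&V^{-1}E^T\\-EV^{-1}&I-EV^{-1}E^T\end{pmatrix}.$$
The entries of $R^{-1}$ vanish when $\phi_i-\phi_j<-1$, and
$$(R^{-1})_{m1}=\frac{2m^{m-1}}{(m+1)^m}\ge\frac2{e(m+1)}\ge\chi^{-2}.$$
Theorem 3.3 again applies with $D=m-1$. In this example $\tau=\|S\|$ is of order $\chi$, so the bound of [12, 13] is linear in $\chi$, while Theorem 2.1 gives $O(\sqrt\chi\ln\chi)$.

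This example also shows why the lower bound must restrict the inner iteration. Take $\alpha=\frac16$ and the range-3 shift defined by $C=(I+S)A^TA-\alpha I$. Then $M=A^TA$ and $K=\alpha M^{-1}-S$, so the inner iteration diverges for $m\ge5$. Nevertheless,
$$(I-K^2)C^{-1}=(I+K)M^{-1}=A^{-1}+\alpha M^{-2}.$$
With exactly two inner steps, each outer step multiplies the error by at most $\alpha+\frac12(1+\alpha)=\frac34$. This choice is essentially the Picard method carried out through the normal equations, and Definition 2.1 excludes it.

## 5. Conclusions

For block tridiagonal GAVEs satisfying (1.3) with $\eta=\frac12$, the optimal worst-case cost of MN-SHSS with a shift of block bandwidth $r$, $3\le r\le\chi$, is $\sqrt{\chi/r}$ up to logarithmic factors. Cost is meant in the sense of Definition 2.1, with polynomially bounded transient growth. The parameters of Guo and Wu can require order $\chi$ solves. A cubic shift reduces this to nearly its square root, and no fixed bandwidth improves the exponent further.

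The lower bound limits the method and not the equation: it does not cover triangular solves, the normal equations, or shifts that change between steps. The exact power of the logarithm remains open.
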